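\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathcal{A}}
\newcommand{\Ap}{\overline{\mathcal{A}}}
\newcommand{\KS}{\mathcal{K}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\resK}[1]{\|Ax_{\KS,#1}-y\|}
\newcommand{\resR}{\|Ax_{\RS,n}-y\|}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}

\title{Sharp bounds for the gain of rational conjugate gradient methods over CGNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

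\begin{document}
\maketitle

\begin{abstract}
We consider least-squares methods for linear ill-conditioned equations $Ax=y$
in rational Krylov spaces with positive Tikhonov parameters $\alpha_i$, such as
the aggregation method and the rational CG method. We ask how many steps of the
conjugate gradient method for the normal equations (CGNE) they can replace in
exact arithmetic. Let $\kappa_i=1+\|A\|^2/\alpha_i$. We prove that for every
operator and all data, CGNE reaches the residual norm of the $n$th rational
iterate within
\[ \textstyle\sum_{i=1}^n\sqrt{\kappa_i}
 +O\Big(1+\big(\sum_{i=1}^n\sqrt{\kappa_i}\,(\kappa_i-1)\big)^{1/3}\Big) \]
steps. For every choice of the parameters we construct a matrix for which both
terms are needed. For every $N\ge n$ we also determine, up to an absolute
factor, the worst-case ratio of the $N$th CGNE residual to the $n$th rational
one. Finally, for compact operators of infinite rank we give a step bound in
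terms of the singular values, and the integration operator shows that its
leading constant cannot be lowered.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let
$y\in Y$ be given, possibly noisy, data. If the equation $Ax=y$ is ill-posed or
ill-conditioned, two standard tools are Tikhonov regularization,
\[ x_\alpha=(A^*A+\alpha I)^{-1}A^*y,\qquad \alpha>0, \]
and the conjugate gradient method for the normal equations (CGNE), whose $N$th
iterate $x_{\KS,N}$ minimizes $\|Ax-y\|$ over the $N$th Krylov space
\cite{Hanke}. Rational methods combine the two. The aggregation method
\cite{CPX,KZ} minimizes the residual over the span of
$x_{\alpha_1},\dots,x_{\alpha_n}$. The rational CG method of Kindermann and
Zellinger \cite{KZ} alternates Tikhonov solves with ordinary Krylov steps and
has short recursions. We write $x_{\RS,n}$ for the $n$th iterate of such a
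method and assign the parameter $\alpha_i=\infty$ to a step without a solve.

Our starting point is the comparison in \cite[Theorem~1]{KZ},
\be\label{KZ}
 \resR\le\resK{n}\le\Big(\prod_{i=1}^n\kappa_i\Big)\resR,
 \qquad \kappa_i=1+\frac{\|A\|^2}{\alpha_i}.
\ee
For an ill-posed problem, $\kappa_i$ is the condition number of the $i$th
Tikhonov system. By the first inequality, a rational method satisfies the
discrepancy principle no later than CGNE. The second one leaves room for a very
large gain, and it does not tell how soon CGNE makes up for it. This matters
because CGNE steps are much cheaper than solves; in the experiments of \cite{KZ}
with noisy data, CGNE had the shortest running time. We therefore ask for which
$N$ we have
\be\label{catch} \resK{N}\le\resR . \ee
Such an inequality is a lower bound for the residual of the rational method on
each individual problem.

Let $N_*$ be the least $N$ such that \eqref{catch} holds for all operators of a
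given norm and all data. In Section~\ref{sec:ext} we express $N_*$ by an
extremal problem for polynomials. The main result, Theorem~\ref{th:main} in
Section~\ref{sec:catch}, states that if at least one solve is performed, then
\[ S+cD\le N_*\le\big\lceil S+\tfrac94D\big\rceil, \]
where $c>0$ is an absolute constant and
\[ S=\sum_{i=1}^n\sqrt{\kappa_i},\qquad
 D=1+\Big(\sum_{i=1}^n\sqrt{\kappa_i}\,(\kappa_i-1)\Big)^{1/3}. \]
Thus, up to the correction $D$, the $i$th solve replaces at most
$\sqrt{\kappa_i}$ CGNE steps, however the parameters are tuned, and there are
problems on which it replaces that many. The bound has no logarithmic factor and
does not depend on the noise level or on a source condition. In
Section~\ref{sec:const} we extend the second inequality of \eqref{KZ} to any
number $N\ge n$ of CGNE steps and find its best constant up to an absolute
factor.

In Section~\ref{sec:compact} we fix a compact operator of infinite rank. The
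role of $S$ is then taken by
\[ S_A=\min_{L>0}\Big[\sum_{i=1}^n\sqrt{1+L/\alpha_i}
 +\sum_{\lambda_j>L}\sqrt{1-L/\lambda_j}\Big], \]
where $\lambda_j$ are the distinct positive eigenvalues of $A^*A$. We show that
$O(S_A)$ steps always suffice for \eqref{catch}, and that $(1+o(1))S_A$ steps
suffice if the largest term of $\sum_i\alpha_i^{-1/2}$ is negligible in this
sum. The integration operator attains the latter bound for suitable parameters.
If the parameters are bounded away from zero, then $n+o(n)$ CGNE steps suffice.

All results concern residual norms, and hence stopping indices, in exact
arithmetic and with initial guess zero. We make no claim about reconstruction
errors, and we have not optimized the absolute constants.

We close the introduction with related work. Order-optimality of the rational
methods was proved by Grimm \cite{Grimm} for a constant parameter and by
Kindermann \cite{Kin} for varying, sufficiently large ones. Both papers also
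compare with CGNE, in the direction of the first inequality of \eqref{KZ}.
G\"uttel and Schweitzer \cite{GS} compare polynomial and inexact rational Krylov
methods for matrix functions by means of a priori error bounds. Beckermann and
Kuijlaars \cite{BK} and Beckermann and G\"uttel \cite{BG} give $n$th root
asymptotics for polynomial and rational methods, respectively, in terms of
eigenvalue distributions.

Our extremal problem is a weighted Chebyshev problem. For equal parameters it
concerns incomplete polynomials, and the leading term $n\sqrt\kappa$ corresponds
to Lorentz's theorem and its sharpness \cite{Lor,SV}. Potential theory \cite{ST}
describes such problems in the $n$th root sense, and the theory of fast
decreasing polynomials \cite{IT} determines degrees of this kind up to constant
factors. Bounds for a fixed weight are given in \cite{CSZ}. The sum $S$ also
occurs in Bernstein inequalities for rational functions \cite[Chapter~7]{BE}. To
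our knowledge, the comparison \eqref{catch} with its sharp leading term and the
order of its second term, the uniform estimate of the best constant, and the
bound by $S_A$ are new. The sources of the techniques are indicated where they
are used.

\section{Rational Krylov spaces and an extremal problem}\label{sec:ext}
We put $\Op=A^*A$ and $\Ap=AA^*$. Let $\PS^n$ be the real polynomials of degree
at most $n$, and let $\PS_1^n$ be those with $p(0)=1$. Throughout,
\[ \alpha_1,\dots,\alpha_n\in(0,\infty] \]
is a list of parameters, \emph{at least one of which is finite}. Repetitions are
allowed, and $1/\infty=0$. With $q(\lambda)=\prod_{i=1}^n(1+\lambda/\alpha_i)$
we define
\[ \KS^N=\{p(\Op)A^*y: p\in\PS^{N-1}\},\qquad
 \RS^n=\{(p/q)(\Op)A^*y: p\in\PS^{n-1}\}, \]
and $x_{\KS,N}$ and $x_{\RS,n}$ minimize $\|Ax-y\|$ over these spaces. By
partial fractions (cf.~\cite[Proposition~1]{KZ}), distinct finite parameters
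give the aggregation method, and inserting $\infty$ before each of them gives
the rational CG method. The list $(\infty,\alpha,\dots,\alpha)$ gives the method
of \cite{Grimm}.

\subsection{Polynomial representation}
The residual of $(p/q)(\Op)A^*y$ is $((q-\lambda p)/q)(\Ap)y$, and $q-\lambda p$
runs through $\PS_1^n$. Hence
\be\label{res}
 \resR=\min_{p\in\PS_1^n}\|(p/q)(\Ap)y\|,\qquad
 \resK{N}=\min_{p\in\PS_1^N}\|p(\Ap)y\| .
\ee
If $p\in\PS_1^n$ and $s\in\PS_1^{N-n}$, then $sp=(sq)(p/q)$ belongs to
$\PS_1^N$. By the spectral theorem,
\be\label{transfer}
 \resK{N}\le\Big(\max_{\spec(\Ap)}|sq|\Big)\resR
 \qquad\text{for all } s\in\PS_1^{N-n}.
\ee

\begin{definition}
Fix $L>0$. For $N\ge n$, let $\Gamma(N)$ be the smallest constant such that
$\resK{N}\le\Gamma(N)\resR$ for all $A$ with $\|A\|^2\le L$ and all $y$. The
\emph{catch-up index} $N_*$ is the least $N\ge n$ with $\Gamma(N)\le1$. We set
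\be\label{SWD}
 \beta_i=\sqrt{1+L/\alpha_i},\quad S=\sum_{i=1}^n\beta_i,\quad
 W=\sum_{i=1}^n(\beta_i^3-\beta_i),\quad D=1+W^{1/3}.
\ee
\end{definition}

The next result shows that nothing is lost in \eqref{transfer}. Its proof adapts
Greenbaum's construction of worst-case data for CG \cite{Gre}.

\begin{proposition}\label{prop:dual}
For $N\ge n$,
\be\label{dual} \Gamma(N)=\min_{s\in\PS_1^{N-n}}\ \max_{[0,L]}|sq| . \ee
For each $0<\gamma<\Gamma(N)$ there are a nonsingular diagonal matrix $A$ of
order $N+1$ with $\|A\|^2=L$ and a vector $y$ such that $\resK{N}>\gamma\resR$.
\end{proposition}
\begin{proof}
By \eqref{transfer}, $\Gamma(N)$ is at most the minimum in \eqref{dual}. Let
$\gamma>0$ be less than this minimum, and put $d=N-n$. The closed convex sets
$\{s\in\PS_1^d:|s(t)q(t)|\le\gamma\}$, $t\in[0,L]$, have no common point, and
any $d+1$ of them have a compact intersection. By Helly's theorem in the
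$d$-dimensional affine space $\PS_1^d$, there are distinct $t_0,\dots,t_d$ whose
sets have no common point. Let $\ell_j$ be the Lagrange polynomials of these
nodes. The only constraint on the values $s(t_j)$ is $\sum_j\ell_j(0)s(t_j)=1$,
so
\[ \gamma<\min_{s\in\PS_1^d}\max_j|s(t_j)q(t_j)|=\frac1\Lambda,\qquad
 \Lambda=\sum_{j=0}^d\frac{|\ell_j(0)|}{q(t_j)} . \]
Since $\Lambda$ is continuous in the nodes, we may assume that all $t_j>0$.

Choose $n$ further distinct nodes $\theta_i\in(0,L]$ such that $L$ is one of the
$N+1$ nodes, and put $p(\lambda)=\prod_i(1-\lambda/\theta_i)$. Let $A$ have the
diagonal entries $\sqrt{t_j}$ and $\sqrt{\theta_i}$. Let $y$ have the entries
$y_j=(|\ell_j(0)|q(t_j))^{1/2}/p(t_j)$ at the nodes $t_j$ and the entry $M$ at
each $\theta_i$. Using $p$ in \eqref{res} gives $\resR^2\le\Lambda$. With
respect to all $N+1$ nodes, the Lagrange polynomial of $t_j$ is
$\ell_jp/p(t_j)$. For $P\in\PS_1^N$, interpolation and the Cauchy--Schwarz
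inequality therefore give
\[ 1=P(0)^2\le\|P(\Ap)y\|^2\,(\Lambda+C_0M^{-2}), \]
where $C_0$ depends only on the nodes. As $1/\Lambda>\gamma^2\Lambda$, both
assertions follow by taking $M$ large.
\end{proof}

In particular, $\Gamma(n)=q(L)=\prod_i\beta_i^2>1$. Thus the constant in
\eqref{KZ} is best possible, and $N_*\ge n+1$.

\subsection{Transformation to the unit disc}\label{sec:disc}
In Section~\ref{sec:compact} we shall prescribe zeros on both sides of $[0,L]$.
We therefore consider $\zeta_1,\dots,\zeta_k\in(\R\setminus[0,L])\cup\{\infty\}$
and put
\be\label{general}
 Q(\lambda)=\prod_{j=1}^k\Big(1-\frac\lambda{\zeta_j}\Big),\qquad
 \beta_j=\sqrt{1-L/\zeta_j},\qquad a_j=\frac{\beta_j-1}{\beta_j+1}\in(-1,1).
\ee
For $k=n$ and $\zeta_j=-\alpha_j$ we recover $q$ and the numbers $\beta_j$ in
\eqref{SWD}. These numbers are invariant under a common scaling of $L$ and the
$\zeta_j$, so we take $L=1$ here and in the proofs of
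Sections~\ref{sec:catch} and~\ref{sec:const}. We use the variables
\[ \lambda(z)=\frac{2-z-z^{-1}}4,\qquad w=\frac{1-z}{1+z},\qquad
 w^2=\frac{-\lambda}{1-\lambda}. \]
Then $\lambda(e^{i\theta})=\sin^2(\theta/2)$ and $\lambda(a_j)=\zeta_j$. Define
\be\label{blaschke}
 B(z)=\prod_{j=1}^k\frac{z-a_j}{1-a_jz}=\prod_{j=1}^k\frac{1-\beta_jw}{1+\beta_jw},
 \qquad \Omega(z)=\prod_{j=1}^k\Big(\frac{1-a_jz}{1-a_j}\Big)^2 .
\ee
We have $|B|=1$ on the unit circle, $B(1/z)=1/B(z)$, $B(1)=1$, and
$B'(1)=\sum_j\beta_j$. Moreover,
\be\label{factor}
 1-\frac{\lambda(z)}{\zeta_j}=\frac{(1-a_jz)(1-a_j/z)}{(1-a_j)^2},\qquad
 Q(\lambda(z))=z^{-k}B(z)\Omega(z).
\ee
Consequently, for $s\in\PS^{N-k}$, the function
\be\label{G}
 G(z)=\frac{z^N}{B(z)}\,(sQ)(\lambda(z))=z^{N-k}s(\lambda(z))\,\Omega(z)
\ee
is a real polynomial in $z$, and $\max_{|z|\le1}|G|=\max_{[0,1]}|sQ|$ by the
maximum principle.

\section{The catch-up index}\label{sec:catch}
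\subsection{A polynomial with prescribed zeros}
By \eqref{dual}, we need a polynomial multiple of $Q$ whose modulus on $[0,1]$
is largest at $0$. The function $\re(z^{-N}B)$ on the unit circle has this
maximum property, but in general it is not a polynomial in $\lambda$. We correct
it by an amplitude, which is obtained from a linear equation of Hankel type.
Such equations are familiar from orthogonal polynomials on the circle \cite{GC}.
The point here is to keep the maximum of the amplitude exactly at $z=1$.

\begin{proposition}\label{prop:peak}
In the setting \eqref{general}, let
\[ S_\pm=\sum_{j=1}^k\beta_j^{\pm1},\qquad
 W_\pm=\sum_{j=1}^k\max\{\beta_j^{\pm3}-\beta_j^{\pm1},0\}, \]
and let $K=1+\max\{W_+,W_-\}^{1/3}$. For every integer
$N\ge\max\{S_+,S_-\}+\frac94K$ there is an $s\in\PS_1^{N-k}$ with $|sQ|\le1$ on
$[0,L]$.
\end{proposition}
\begin{proof}
Note that $N\ge k$ because $S_++S_-\ge2k$. Since $(\beta-1)^3\le\beta^3-\beta$
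for $\beta\ge1$, we have $\beta_j^{\pm1}\le K$. Put
\[ w_0=\frac1{2K},\qquad \rho=\frac{1-w_0}{1+w_0},\qquad r=\rho^2,\qquad
 U(z)=\frac{z^{2N}}{B(z)^2}. \]
Then $\frac13\le\rho<1$ and $|a_j|<\rho$, so $U$ is analytic for $|z|\ge\rho$.

\emph{Step 1: $|U|\le1/51$ on the circle $|z|=\rho$.} For $0<\beta\le K$,
\begin{align*}
 \artanh(\beta w_0)-\beta\artanh w_0
 &=\int_0^{w_0}\frac{(\beta^3-\beta)t^2\,dt}{(1-\beta^2t^2)(1-t^2)}\\
 &\le\tfrac{16}{27}\max\{\beta^3-\beta,0\}\,w_0^3 .
\end{align*}
The points $z=\pm\rho$ correspond to $w=w_0^{\pm1}$. By \eqref{blaschke},
\begin{align*}
 \tfrac14\log|U(\pm\rho)|&=\sum_j\artanh(\beta_j^{\pm1}w_0)-N\artanh w_0\\
 &\le-(N-S_\pm)w_0+\tfrac{16}{27}W_\pm w_0^3\le-\tfrac98+\tfrac2{27}<-1 .
\end{align*}
On $|z|=\rho$ we have
\[ \log|U(z)|=2N\log\rho+\sum_j
 \log\Big(1+\frac{(1-a_j^2)(1-\rho^2)}{|z-a_j|^2}\Big). \]
This is a convex function of $\re z$, because $|z-a_j|^2$ is affine in $\re z$
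and $x\mapsto\log(1+1/x)$ is convex for $x>0$. Its maximum is thus attained at
$\rho$ or $-\rho$, and $|U|\le e^{-4}<1/51$.

\emph{Step 2: the amplitude.} Write $\tilde f(z)=f(1/z)$. In this proof,
$\|\cdot\|$ is the norm of $L^2$ on $|z|=\rho$ with normalized arc length, and
$\Pi$ is the orthogonal projection onto the negative powers of $z$. Let $H$ be
the closed real subspace of all $h=\sum_{m\ge1}h_mz^{-m}$ with real
coefficients. For $h\in H$ we have $\|\tilde h\|\le\|h\|$. Put
\[ \phi(z)=\frac{1-r}{1-rz},\qquad\text{so that}\qquad \|\tilde\phi\|^2=1-r . \]
By Step~1, $h\mapsto-\Pi\big(U(\tilde\phi+\tilde h)\big)$ is a contraction of
$H$ with constant $1/51$. Its fixed point satisfies
\be\label{hnorm} \|h\|\le\varepsilon\sqrt{1-r},\qquad \varepsilon=1/50. \ee
Let $g=\phi+h$. The function $U\tilde g$ is analytic near the annulus
$\rho\le|z|\le1$, and the negative part of its Laurent series is $-h$. Hence, on
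the unit circle, $g+U\tilde g$ has no Fourier coefficients of negative index.
On this circle we define
\[ f=z^{-N}B\,(g+U\tilde g)=z^{-N}Bg+z^NB^{-1}\tilde g=2\re(z^{-N}Bg). \]
Then $f$ is real, $\tilde f=f$, $|f|\le2|g|$, and $f(1)=2g(1)$. By
\eqref{factor},
\[ f/Q=z^{k-N}(g+U\tilde g)/\Omega . \]
Since $\Omega$ has no zeros in the closed disc, $f/Q$ has no Fourier
coefficients of index below $k-N$. Being real and symmetric, it is a cosine
polynomial of degree at most $N-k$, that is, a real polynomial of at most this
degree in $\lambda$. Thus $s=f/(2g(1)Q)$ has the required properties, provided
that $g(1)>0$ and $|g|\le g(1)$ on the unit circle.

\emph{Step 3: the maximum of the amplitude.} For $j=0,1,2$ we have
$\sum_{m\ge1}m^{2j}r^m\le(2j)!\,r\,(1-r)^{-2j-1}$. By \eqref{hnorm} and the
Cauchy--Schwarz inequality,
\be\label{hsum}
 \sum_{m\ge1}m^j|h_m|\le\varepsilon\sqrt{(2j)!\,r}\,(1-r)^{-j},\qquad j=0,1,2 .
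\ee
In particular, $g(1)\ge1-\varepsilon$. Fix $z$ with $|z|=1$, and put
\[ v=\frac{\sqrt r\,|1-z|}{1-r},\qquad \omega=\frac{v}{\sqrt{1+v^2}},\qquad
 E=h(z)-h(1). \]
From $|1-rz|^2=(1-r)^2(1+v^2)$ we get $1-|\phi|^2=\omega^2$ and
$|1-\phi|^2=r\omega^2$. Adding these gives $2\re(1-\phi)=(1+r)\omega^2$. Next,
$|1-z^m|\le m|1-z|$ and $\re(1-z^m)=\frac12|1-z^m|^2$. Together with
\eqref{hsum} and $r\ge\frac19$, this yields
\[ |E|\le2\varepsilon,\qquad |E|\le\sqrt2\,\varepsilon v,\qquad
 |\re E|\le\varepsilon\sqrt{6/r}\;v^2\le8\varepsilon v^2 . \]
Since $\min\{a,bv^2\}\le(a+b)\omega^2$ for $a,b\ge0$, it follows that
$|E|\le3\varepsilon\omega$ and $|\re E|\le10\varepsilon\omega^2$. Therefore
\begin{align*}
 |g(z)|^2-g(1)^2&=2g(1)\re(\phi-1+E)+|\phi-1+E|^2\\
 &\le\omega^2\big[-(1-\varepsilon)(1+r-20\varepsilon)+(\sqrt r+3\varepsilon)^2\big]\\
 &\le\omega^2(-1+28\varepsilon)\le0 . \qedhere
\end{align*}
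\end{proof}

\subsection{Upper and lower bound}
We can now prove the main result. The inequality $N_*\ge S$ is an instance of
Julia's boundary Schwarz lemma for the function \eqref{G}. The second term comes
from the fact that the argument of $G$ on the circle is prescribed modulo $\pi$.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that for every $L>0$ and every list
$\alpha_1,\dots,\alpha_n\in(0,\infty]$ with at least one finite entry,
\[ S+cD\le N_*\le\big\lceil S+\tfrac94D\big\rceil . \]
\end{theorem}
\begin{proof}
For $\zeta_j=-\alpha_j$ we have $S_-\le S_+=S$, $W_-=0$, and $W_+=W$. The upper
bound thus follows from Propositions~\ref{prop:dual} and~\ref{prop:peak}.

For the lower bound, let $N=N_*$, and let $s\in\PS_1^{N-n}$ satisfy $|sq|\le1$
on $[0,1]$. The polynomial $G$ in \eqref{G} has $G(1)=1$ and, as
$\lambda'(1)=0$, it has $G'(1)=N-S$. We apply Fej\'er's integral
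\[ \frac1{2\pi}\int_0^\pi\frac{1-\cos m\theta}{\sin^2(\theta/2)}\,d\theta=m \]
to each monomial of $G$ and substitute $t=\tan(\theta/2)$. This gives
\[ N-S=\frac1\pi\int_0^\infty\frac{1-\re G(e^{i\theta})}{t^2}\,dt . \]
For $z=e^{i\theta}$ we have $w=-it$. By \eqref{blaschke}, $z^N/B=e^{i\psi(t)}$
with
\[ \psi(t)=2N\arctan t-2\sum_{j=1}^n\arctan(\beta_jt). \]
Since $sq$ is real and bounded by $1$ in modulus, $\re G\le|\cos\psi|$. Hence
\be\label{fejer}
 N-S\ge\frac1\pi\int_0^\infty\frac{1-|\cos\psi(t)|}{t^2}\,dt\ge0 .
\ee

Suppose first that $W\le1$. From $N\ge n+1$ and $S-n\le W/2$ we get
$N-S\ge\frac12\ge D/4$. It remains to treat the case $W>1$ and $N-S\le D/4$.
Then $D^3/8\le W\le D^3$. We have
\[ \psi'(t)=\frac2{1+t^2}\Big[N-S+\sum_j
 \frac{(\beta_j^3-\beta_j)t^2}{1+\beta_j^2t^2}\Big] \]
and $1\le\beta_j\le D$. For $0\le t\le1/D$ it follows that
\[ \frac{(Dt)^3}{48}\le\frac{Wt^3}6\le\psi(t)
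 \le2(N-S)t+\frac23Wt^3\le\frac76<\frac\pi2 . \]
By \eqref{fejer}, $N-S\ge cD$ with
$c=\frac1\pi\int_0^1(1-\cos(x^3/48))x^{-2}\,dx$. As $0<c<\frac14$, this
constant serves in all cases.
\end{proof}

\begin{remark}\label{rem:size}
Since $W\le S\max_i\beta_i^2\le S^3$, we always have
$S<N_*\le\frac{13}4(S+1)$, and $N_*/S\to1$ whenever $\max_i\beta_i/S\to0$. For
equal parameters with $\kappa=1+L/\alpha\ge2$, the theorem reads
$N_*=\sqrt\kappa\,\big(n+\Theta(n^{1/3})\big)$, uniformly in $n$ and $\kappa$.
\end{remark}

\subsection{Stopping indices}
Given a noise level $\delta>0$ and a fixed $\tau>1$, the discrepancy principle
stops a method at its first iterate with residual norm at most $\tau\delta$.

\begin{corollary}\label{cor:stop}
Let $\|A\|^2\le L$. If a rational method stops at step $n$, then CGNE stops
after at most $\lceil S+\frac94D\rceil$ steps. This also holds if the parameters
were chosen in dependence on $A$, $y$, and $\delta$. Conversely, for every list
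of parameters there are a nonsingular matrix $A$ with $\|A\|^2=L$, data $y$, and
$\delta>0$ such that the rational method stops by step $n$, whereas CGNE needs
at least $S+cD$ steps.
\end{corollary}
\begin{proof}
Theorem~\ref{th:main} holds for all lists, so it holds for the one that was
used. For the converse, $N_*-1\ge n$ and $\Gamma(N_*-1)>1$. Apply
Proposition~\ref{prop:dual} with $N=N_*-1$ and $\gamma=1$, and choose
$\tau\delta$ strictly between the two residual norms.
\end{proof}

\section{The best constant for any number of steps}\label{sec:const}
We now describe how $\Gamma(N)$ decreases from $\prod_i\beta_i^2$ to $1$. For
$N\ge n$, define
\be\label{Phi}
 \varphi(u)=2\sum_{i=1}^n\arsinh(\beta_iu)-2N\arsinh u,\qquad
 \Phi(N)=\sup_{u\ge0}\varphi(u).
\ee
We need a second construction. It discretizes a logarithmic potential at
centres of mass, a technique that we take from Totik \cite{Tot}. The relevant
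densities turn out to be regular uniformly in all parameters. In this section,
$C$ denotes absolute constants that may change from line to line.

\begin{proposition}\label{prop:disc}
Let $L=1$, $Q=q$, and let $N\ge S$ be an integer. There is an $s\in\PS^{N-n}$
such that the function $G$ in \eqref{G} satisfies $|G|\le C$ on the closed unit
disc and $|G|\ge1$ on $(0,1]$.
\end{proposition}
\begin{proof}
Put $d=N-n\ge1$, and define a measure on $[0,1]$ by
\[ d\nu(t)=\frac{\chi(t)\,dt}{\pi\sqrt{t(1-t)}},\qquad
 \chi(t)=N-\sum_{j=1}^n\frac{\beta_j}{1+t/\alpha_j}. \]
The function $\chi$ is increasing and concave, and $\chi(0)\ge0$. With
$t=\lambda(e^{i\theta})$ we have $d\nu=\chi\,d\theta/\pi$ on $[0,\pi]$. By
\eqref{factor}, the $j$th term of the sum is the Poisson kernel
$(1-a_j^2)/|1-a_je^{i\theta}|^2$. Hence $\nu$ has mass $d$. For $x=\lambda(z)$
with $0<|z|\le1$ we have $4|z||x-t|=|1-ze^{i\theta}||1-ze^{-i\theta}|$, and
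Poisson's formula gives
\be\label{pot}
 \int\log|x-t|\,d\nu(t)=-d\log(4|z|)-2\sum_j\log|1-a_jz| .
\ee
Split $[0,1]$ into consecutive intervals $I_1,\dots,I_d$ with $\nu(I_m)=1$. Put
$\xi_m=\int_{I_m}t\,d\nu$ and
$s(\lambda)=4^d\prod_j(1-a_j)^2\prod_m(\xi_m-\lambda)$. By \eqref{G} and
\eqref{pot},
\[ \log|G(z)|=\sum_{m=1}^dE_m(x),\qquad
 E_m(x)=\log|x-\xi_m|-\int_{I_m}\log|x-t|\,d\nu(t). \]
If $x$ is real and not interior to $I_m$, then
$|x-\xi_m|=\int_{I_m}|x-t|\,d\nu$, and $E_m(x)\ge0$ by Jensen's inequality. This
proves $|G|\ge1$ on $(0,1]$, where $x\le0$. By the maximum principle, it remains
to show that $\sum_mE_m(x)\le C$ for $x\in[0,1]$.

We first claim that for all intervals $J\subset I\subset[0,1]$,
\be\label{doubling}
 C^{-1}\Big(\frac{|J|}{|I|}\Big)^{3/2}\le\frac{\nu(J)}{\nu(I)}
 \le C\Big(\frac{|J|}{|I|}\Big)^{1/2}.
\ee
Let $t_0$ be the midpoint of $I$, and let $t=\min I+v|I|$ with $0<v<1$. Then
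$v\le t/t_0\le2$ and $1-v\le(1-t)/(1-t_0)\le2$. By the properties of $\chi$, the
quotient $\chi(t)/\chi(t_0)$ lies between $1$ and $t/t_0$. Thus the density of
$\nu$ at $t$, divided by that at $t_0$, lies between $\sqrt v/2$ and
$\sqrt{2/(v(1-v))}$. Integration over $J$ and over $I$ gives \eqref{doubling}.

Each single term satisfies $E_m(x)\le C$. Indeed, let
$R=\max_{t\in I_m}|x-t|$. If $R>2|I_m|$, then $|x-t|\ge R/2$ on $I_m$, and
$E_m(x)\le\log2$. Otherwise \eqref{doubling} gives
\[ E_m(x)\le\int_{I_m}\log\frac R{|x-t|}\,d\nu
 =\int_0^1\nu\{t\in I_m:|x-t|<vR\}\,\frac{dv}v\le C\int_0^1\frac{dv}{\sqrt v}. \]
Let $x\in I_l$. We use the last bound for $|m-l|\le1$. For the intervals further
to the right, put $R_j=\max I_{l+j}-x$ for $j\ge1$ and
$\Delta_j=\log(R_j/R_{j-1})$ for $j\ge2$. Hoeffding's lemma \cite{Hoe} states
that $\log\mathbb{E}e^Z-\mathbb{E}Z\le\Delta^2/8$ if the random variable $Z$
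takes values in an interval of length $\Delta$. With $Z=\log|x-t|$ on $I_{l+j}$,
it yields $E_{l+j}(x)\le\Delta_j^2/8$.

We have $j\le\nu([x,x+R_j])\le j+1$. The upper bound in \eqref{doubling} thus
gives $R_i\le CR_j$ for $j\le i\le2j$, so that $\sum_{j<i\le2j}\Delta_i\le C$.
The lower bound gives
\[ \Delta_j\le|I_{l+j}|/R_{j-1}\le C|I_{l+j}|/R_j\le Cj^{-2/3}. \]
Hence $\sum_{j<i\le2j}\Delta_i^2\le Cj^{-2/3}$. Summing over $j=1,2,4,\dots$
bounds the contribution of the intervals on the right. As \eqref{doubling} is
invariant under reflection, the same argument applies on the left.
\end{proof}

\begin{theorem}\label{th:const}
There is an absolute constant $C$ such that for every $L>0$, every list of
parameters with at least one finite entry, and every $N\ge n$,
\[ e^{\Phi(N)}\le\Gamma(N)\le Ce^{\Phi(N)} . \]
Moreover, $\Phi(N)=0$ for $N\ge S$, and $\Phi(N)\ge(S-N)^{3/2}W^{-1/2}$ for
$n\le N<S$.
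\end{theorem}
\begin{proof}
For $u\ge0$ put $b=u^2/(1+u^2)$. We map $[b,1]$ onto $[0,1]$ by
$\lambda\mapsto(\lambda-b)/(1-b)$ and apply Section~\ref{sec:disc} in the new
variable. The parameters become $(\alpha_i+b)/(1-b)$, and $\beta_i$ becomes
\[ \beta_i(u)=\beta_i\sqrt{\frac{1+u^2}{1+\beta_i^2u^2}}\ge1 . \]
The original interval $[0,b]$ corresponds to $0\le w\le\sqrt b$, that is, to an
interval $z_0\le z\le1$ with $z_0>0$, and the original origin corresponds to
$z_0$. On this interval,
\be\label{green}
 \log\frac{z^N}{B(z)}=2\sum_i\artanh(\beta_i(u)w)-2N\artanh w .
\ee
Since $\sqrt b=\tanh\arsinh u$ and $\beta_i(u)\sqrt b=\tanh\arsinh(\beta_iu)$,
the value of \eqref{green} at $z_0$ is $\varphi(u)$. For $P=sq$ with
$s\in\PS^{N-n}$ and the associated polynomial $G=z^NP/B$, we thus have
\be\label{BW} e^{\varphi(u)}|P(0)|=|G(z_0)|\le\max_{[b,1]}|P| . \ee
By \eqref{dual}, this proves the lower bound for $\Gamma(N)$.

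For $N=n$, the upper bound holds because
$\Gamma(n)=\prod_i\beta_i^2=\lim_{u\to\infty}e^{\varphi(u)}$. Let $N>n$. If
$N\ge S$, take $u=0$. Otherwise choose $u>0$ with $\sum_i\beta_i(u)=N$, which is
possible because this sum decreases from $S$ to $n$. In both cases,
Proposition~\ref{prop:disc} applies in the new variable. It gives $P=sq$ with
$|G|\le C$ on the disc and $|G(z_0)|\ge1$. Thus $|P|\le C$ on $[b,1]$, and
$|P(0)|\ge e^{-\varphi(u)}$ by \eqref{BW}. If $u>0$, then \eqref{green} is
nonnegative, since $\artanh(\beta w)\ge\beta\artanh w$ for $\beta\ge1$. Hence
$|P|\le|G|\le C$ on $[0,b]$ as well. Using $P/P(0)$ in \eqref{dual} gives
$\Gamma(N)\le Ce^{\varphi(u)}\le Ce^{\Phi(N)}$.

Finally,
\[ \frac{d}{dv}\varphi(\sinh v)
 =2\sum_i\frac{\beta_i}{\sqrt{1+(\beta_i^2-1)\tanh^2v}}-2N \]
lies between $2(S-N)-Wv^2$ and $2(S-N)$. This shows that $\Phi(N)=0$ for
$N\ge S$. For $N<S$ we integrate up to $v=\sqrt{(S-N)/W}$ and obtain
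$\Phi(N)\ge\frac53(S-N)^{3/2}W^{-1/2}$.
\end{proof}

\begin{remark}
The threshold $S$ does not depend on our insisting on the factor $1$ in
\eqref{catch}. If $\Gamma(N)\le M$ for some $M\ge1$, then
$N\ge S-W^{1/3}(\log M)^{2/3}$ by Theorem~\ref{th:const}.
\end{remark}

\section{Compact operators}\label{sec:compact}
The matrices in Corollary~\ref{cor:stop} depend on the list of parameters. For a
fixed compact operator, CGNE can catch up earlier by spending one step on each
large eigenvalue. This is the usual mechanism behind superlinear convergence
(cf.~\cite{BK}), and Proposition~\ref{prop:peak} allows us to account for it
with the correct constant.

\subsection{A bound in terms of the singular values}
Let $A$ be compact and of infinite rank, and let $\lambda_1>\lambda_2>\dots>0$
be the distinct positive eigenvalues of $\Op$. Define
\be\label{SA}
 F(L)=\sum_{i=1}^n\sqrt{1+L/\alpha_i}+\sum_{\lambda_j>L}\sqrt{1-L/\lambda_j},
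 \qquad S_A=\min_{L>0}F(L),
\ee
and
\[ T=\sum_{i=1}^n\alpha_i^{-1/2},\qquad
 \vartheta=\frac{\max_i\alpha_i^{-1/2}}T\in\Big[\frac1n,1\Big]. \]
The minimum exists because $F$ is continuous and tends to infinity as $L\to0$
and as $L\to\infty$. We have $n\le S_A\le F(\|A\|^2)=\sum_i\sqrt{\kappa_i}$.

\begin{theorem}\label{th:compact}
Let $A$ be compact and of infinite rank, and let at least one parameter be
finite. Then \eqref{catch} holds for all $y\in Y$ whenever
\[ N\ge S_A\big(1+5\vartheta^{2/3}+7S_A^{-1/4}\big). \]
\end{theorem}
\begin{proof}
Let $m(L)$ be the number of $\lambda_j>L$. For given $L$, we use
\eqref{general} with the $k=n+m(L)$ zeros
$-\alpha_1,\dots,-\alpha_n,\lambda_1,\dots,\lambda_{m(L)}$, in this order. In
the notation of Proposition~\ref{prop:peak}, $S_+=F(L)$, and the right
derivative of $F$ at $L$ is $(S_+-S_-)/(2L)$. At a minimizer $L_0$ of $F$ we
therefore have $S_-\le S_+=S_A$. Since $S_++S_-\ge2k$, it follows that
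$m(L_0)\le S_A$.

We must keep $L$ away from the next larger eigenvalue. To this end, put
$\eta=S_A^{-1/4}\le1$, and let $L$ minimize $F+\eta m$. Such an $L$ exists
because $m$ is lower semicontinuous. From now on, all quantities refer to this
$L$, and $m=m(L)$. As $m(\cdot)$ is constant immediately to the right of $L$,
the right derivative of $F$ is again nonnegative. Comparing with $L_0$, we get
\be\label{Splus}
 S_-\le S_+\le S_++\eta m\le(1+\eta)S_A\le2S_A .
\ee

If $m=0$, then $W_-=0$. If $m\ge1$, the smallest of the $\beta_j$ is
$\beta_k=\sqrt{1-L/\lambda_m}$. By minimality and a termwise comparison in
\eqref{SA},
\[ S_++\eta\le F(\lambda_m)\le\frac{\lambda_m}LF(L)=\frac{S_+}{1-\beta_k^2}. \]
Hence $\beta_k^{-2}\le(S_++\eta)/\eta\le2S_A/\eta$, and
$W_-\le\beta_k^{-2}S_-\le4S_A^{9/4}$.

The largest of the $\beta_j$, say $\beta_{\max}$, belongs to the smallest
parameter $\alpha_{\min}$. For $i\le n$ we have
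$\beta_i\ge\beta_{\max}\sqrt{\alpha_{\min}/\alpha_i}$. Summation gives
$\beta_{\max}\le\vartheta S_+$, and so
$W_+\le\vartheta^2S_+^3\le8\vartheta^2S_A^3$. Together with \eqref{Splus},
\begin{align*}
 \max\{S_+,S_-\}+\tfrac94K
 &\le S_A+S_A^{3/4}+\tfrac94\big(1+4^{1/3}S_A^{3/4}+2\vartheta^{2/3}S_A\big)\\
 &\le S_A+7S_A^{3/4}+5\vartheta^{2/3}S_A\le N .
\end{align*}
Proposition~\ref{prop:peak} gives $s_0\in\PS_1^{N-n-m}$ with $|s_0Q|\le1$ on
$[0,L]$. Then $s=s_0\prod_{j\le m}(1-\lambda/\lambda_j)$ lies in $\PS_1^{N-n}$,
and $sq=s_0Q$ vanishes on the part of $\spec(\Ap)$ outside $[0,L]$. The
assertion follows from \eqref{transfer}.
\end{proof}

\begin{corollary}\label{cor:const}
Let $A$ be compact and of infinite rank, and let $\underline\alpha>0$. There is
a sequence $N_n=n+o(n)$, depending only on $A$ and $\underline\alpha$, such that
\eqref{catch} holds with $N=N_n$ for all $y$ and all lists with
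$\alpha_i\ge\underline\alpha$.
\end{corollary}
\begin{proof}
By \eqref{res}, replacing every $\alpha_i$ by $\underline\alpha$ does not
increase the rational residual. For this list, $\vartheta=1/n$ and
$n\le S_A\le n\sqrt{1+L/\underline\alpha}+m(L)$ for every $L>0$. Thus
$S_A/n\to1$, and Theorem~\ref{th:compact} applies.
\end{proof}

In view of the first inequality of \eqref{KZ}, the ratio of the two stopping
indices then tends to $1$ whenever they tend to infinity. This covers the method
of \cite{Grimm} with any fixed shift.

\subsection{The integration operator}
The leading constant in Theorem~\ref{th:compact} is attained for numerical
differentiation, with one fixed right-hand side. Let $X=Y=L^2(0,1)$ and
\be\label{volt} (Ax)(t)=\int_t^1x(t')\,dt',\qquad y\equiv1 . \ee
The range of $A$ is dense, so $y$ is admissible as noisy data for every
$\delta>0$.

\begin{proposition}\label{prop:volt}
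Consider \eqref{volt}, and let the finite parameters be pairwise distinct. Then
$|S_A-\sqrt T|\le n+1$, and \eqref{catch} can hold only if $N\ge\sqrt T-2n-1$.
\end{proposition}
\begin{proof}
The function $v=\Ap f$ solves $-v''=f$ with $v'(0)=v(1)=0$. Hence
$\lambda_j=((j-\frac12)\pi)^{-2}$. By monotonicity of its terms, the second sum
in \eqref{SA} differs by at most $1$ from
\[ \int_0^{1/(\pi\sqrt L)}\sqrt{1-\pi^2Lx^2}\,dx=\frac1{4\sqrt L}. \]
The first sum lies between $T\sqrt L$ and $n+T\sqrt L$. As the minimum of
$T\sqrt L+1/(4\sqrt L)$ is $\sqrt T$, the first assertion follows.

For $p\in\PS_1^N$, the function $p(\Ap)y$ is an even polynomial in $t$ of degree
at most $2N$ with value $1$ at $t=1$. The even Legendre polynomials, normalized
in $L^2(0,1)$, are orthonormal and have the values $\sqrt{4j+1}$ at $t=1$. By
the Cauchy--Schwarz inequality,
\be\label{leg}
 \resK{N}\ge\Big(\sum_{j=0}^N(4j+1)\Big)^{-1/2}\ge\frac1{\sqrt2\,(N+1)} .
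\ee

For the finite parameters put $k_j=\alpha_j^{-1/2}$. The boundary value problem
shows that $y-Ax_{\alpha_j}=\cosh(k_jt)/\cosh k_j$. These functions and $y$ all
equal $1$ at $t=1$. Therefore every linear combination of $1$ and the
$\cosh(k_jt)$ with value $1$ at $t=1$ is the residual of an element of $\RS^n$.
We construct one from the classical kernel of a M\"untz system
(cf.~\cite{BE}). Let $u(x)=\sum_jc_je^{-k_jx}$ be the function with Laplace
transform
\[ \hat u(\xi)=\frac{1-b(\xi)}{2T},\qquad b(\xi)=\prod_j\frac{\xi-k_j}{\xi+k_j}. \]
Letting $\xi\to\infty$ shows that $u(0)=\sum_jc_j=1$. On the imaginary axis,
$|b|=1$, and thus $|\hat u|^2=\re\hat u/T$. Plancherel's identity gives
\[ \int_0^\infty u^2\,dx
 =\frac1{2\pi T}\sum_jc_j\int_\R\frac{k_j\,d\omega}{k_j^2+\omega^2}=\frac1{2T}. \]
The Laplace transform of $xu(x)$ is $b'/(2T)$, and
$|b'(i\omega)|=\sum_j2k_j/(k_j^2+\omega^2)$ has integral at most $2\pi n$. By
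Fourier inversion, $|xu(x)|\le n/(2T)$. The function $u(1-t)+u(1+t)-u(2)$ is a
residual of the kind described above, and so
\be\label{muntz} \resR\le\frac1{\sqrt{2T}}+\frac nT . \ee
If \eqref{catch} holds, then \eqref{leg} and \eqref{muntz} give
$N+1\ge\sqrt T/(1+\sqrt2\,n/\sqrt T)\ge\sqrt T-\sqrt2\,n$.
\end{proof}

For example, let $\alpha_i=i^{-p}$ with $p>2$. Then $T$ is of order
$n^{1+p/2}$, so $n=o(\sqrt T)$ and $\vartheta\to0$. By Theorem~\ref{th:compact}
and Proposition~\ref{prop:volt}, the least $N$ satisfying \eqref{catch} for the
problem \eqref{volt} is
\[ (1+o(1))\,S_A=(1+o(1))\Big(\sum_{i=1}^n\alpha_i^{-1/2}\Big)^{1/2},
 \qquad n\to\infty . \]
For aggregation with the geometric sequence $\alpha_i=10^{-i-1}$ used in
\cite{KZ}, the same two results show that this $N$ has the exact order
$\alpha_n^{-1/4}$. For the worst operator of the same norm, the order is
$\alpha_n^{-1/2}$ by Theorem~\ref{th:main}.

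\subsubsection*{Further comments}
The results give a criterion for when a rational method can pay off. Measure the
total cost of its first $n$ steps in units of one CGNE step. If this cost is at
least $\frac{13}4(S+1)$, then by Remark~\ref{rem:size} CGNE reaches the same
residual at no greater cost, on every problem with $\|A\|^2\le L$. For
comparison, the classical CG estimate needs of the order of $\sqrt{\kappa_i}$
steps to reduce the error in the $i$th Tikhonov system by just a fixed factor.
Saving more than a constant factor thus requires solves that are, in total, much
cheaper than this, for instance by a sparse factorization or a good
preconditioner.

Two questions remain open here. We have shown that Theorem~\ref{th:compact} is
sharp for one operator only, and we do not know for which other spectra $S_A$ is
the exact leading term. Also, for geometric sequences $D$ and $S$ have the same
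order, so Theorem~\ref{th:main} determines $N_*/S$ only up to a constant factor
in that case.

\section{Conclusion}
We have determined how far the aggregation method and the rational CG method can
be ahead of CGNE in terms of the residual. In exact arithmetic and for positive
parameters, CGNE catches up on every problem after $\sum_i\sqrt{\kappa_i}$ steps
plus a cube-root correction, and examples show that both terms are needed. Before
that, the worst-case ratio of the residuals is given by \eqref{Phi} through
$e^{\Phi(N)}$, up to an absolute factor. For a fixed compact operator of infinite
rank, the gain is further limited by the singular values, and a fixed fraction
of the steps can be saved in the long run only if the parameters are not bounded
away from zero.

\end{document}
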